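# Two Rounds of Capacity Overstatement Make a Scalar-Parameterized Two-Sided Market Nearly Competitive

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalar-parameterized offers and bids are built on each supplier's capacity and each consumer's minimum demand. We ask what happens when these limits are not verified. Each trader may publicly overstate her flexibility by up to $K$ units, in two rounds in which declarations can be raised but not lowered. Understatement is prohibited. Utilities and costs are then revealed, and traders play the unique pure equilibrium of the bidding game. We assume differentiable concave utilities and convex costs, and a generic positive inelastic demand. We show that subgame perfect equilibria exist, and that each of them gives every trader her expected competitive payoff up to $O(\log K/K)$. This rate is tight. The number of traders is fixed. Even a monopolist is covered, provided a high scarcity price applies whenever the declared limits leave a supplier pivotal. A constant loss can persist for every $K$ if only suppliers may overstate or, under uncertainty, if there is only one round.

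## 1 Introduction

Operators of electricity pools and trading platforms rely on physical data that participants provide. A large generator can be audited, but the capacity of an aggregator or the indispensable demand of a customer is much harder to check. Such data enter directly into the two-sided mechanism of Ndrio, Alshehri and Bose (2020). At price $p$, a supplier offers $\kappa_0-\theta/p$ and a consumer bids for $d_0+\theta/p$. The trader chooses the scalar $\theta$, while the capacity $\kappa_0$ and the minimum demand $d_0$ are taken to be true. We study the following question: *if traders may claim more flexibility than they have, will they do so, and what happens to efficiency?*

Scalar bids and offers have bounded efficiency loss when one side of the market is inelastic and no supplier dominates (Johari and Tsitsiklis 2004, 2011). Xu et al. (2016) and Lin and Bitar (2017) added capacities, and Ndrio et al. (2020) made both sides strategic. In these models the limits are fixed, and a given market generally suffers a positive loss. With a pivotal supplier, the two-sided game has no equilibrium at all.

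A designer can shrink this loss by decree. Faqiry and Das (2016) let the operator of a proportional double auction sell and buy back a large virtual quantity, and show that the loss vanishes as this quantity grows. For a fixed supply, Caragiannis et al. (2026) approach efficiency by prescribing more elastic bid curves. Dubey and Sondermann (2009) and Liao and Zhu (2022) obtain efficiency with few traders from richer limit-order mechanisms.

When the choice is left to traders, the known results are weaker. The closest is due to Peck and Shell (1990). They allow unlimited short sales in the market game of Shapley and Shubik (1977) and find *some* equilibrium that is nearly competitive. Offers and bids are simultaneous in that game, and thin markets are equilibria too (see Peck et al. 1992). Moreover, committing to the shape of an offer in advance tends to soften competition among sellers of substitutes (Singh and Vives 1984; Holmberg and Willems 2015). Kao et al. (2014) find that a competitive equilibrium can coexist with other equilibria under such commitments.

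We show that in a two-sided market, traders make the market nearly competitive on their own, in *every* equilibrium. To our knowledge this is new. A trader's overstatement leaves her own markup rule unchanged and makes everyone else bid more competitively. Once she declares the maximum, she alone retains market power. The opposite side then has almost nothing to lose by overstating in reply. Each trader can therefore secure nearly her competitive payoff. This is a form of Galbraith's (1952) countervailing power. With one buyer and one seller, it resembles the preference of producers of complements for price contracts in Singh and Vives (1984). With more traders there is a conflict, because an overstatement also makes one's own rivals more aggressive.

Section 2 gives the model and Section 3 solves the bidding stage. Section 4 contains the efficiency guarantees. The examples in Section 5 show that the rate is tight and that neither the second side nor the second round can be dropped. Section 6 concludes, and the proofs are collected in the Appendix.

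*Notation:* For a vector $\mathbf v$, we write $V=\sum_k v_k$ and $V_{-k}=V-v_k$. The sums $\Theta$ and $\Theta_{-k}$ are defined from $\boldsymbol\theta$ in the same way.

## 2 The Market Model

There are $M\ge1$ consumers and $N\ge1$ suppliers, and $n=M+N$. Consumer $i$ obtains utility $U_i(d_i)$ from $d_i\ge d_0$. Supplier $j$ pays $C_j(s_j)$ to produce $s_j\le\kappa_0$. Utilities and costs may depend on a state, drawn from a commonly known distribution on a finite set. We suppress the state in the notation.

**Assumption 1.** In every state:

- $U_i$ is concave, strictly increasing and continuously differentiable on $[d_0,\infty)$, with $U_i(d_0)=0$.
- $C_j$ is convex, strictly increasing and continuously differentiable on $[0,\kappa_0]$, with $C_j(s)=0$ for $s\le0$.

Moreover, $0<Md_0<N\kappa_0$, and $Md_0/\kappa_0$ is not an integer.

We treat both sides at once, using the following notation for trader $k$.

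| | net purchase $z_k$ | sign $\sigma_k$ | limit $\ell_k$ | range $Z_k$ | value $u_k(z)$ |
|---|---|---|---|---|---|
| consumer | $d_k$ | $+1$ | $d_0$ | $[d_0,\infty)$ | $U_k(z)$ |
| supplier | $-s_k$ | $-1$ | $-\kappa_0$ | $[-\kappa_0,0]$ | $-C_k(-z)$ |

An allocation $\mathbf z$ is *feasible* if $z_k\in Z_k$ for all $k$ and $\sum_kz_k=0$. Its welfare is $\mathbb S(\mathbf z)=\sum_ku_k(z_k)$. Let $\zeta=N\kappa_0-Md_0$. Every feasible allocation has $z_k\le\zeta+\ell_k$. Since $Md_0/\kappa_0$ is not an integer, it also has an *interior* trader, one whose $z_k$ is not an endpoint of $Z_k$.

In each state, fix a welfare maximizer $\mathbf z^*$, and let $p^*$ be the multiplier of the balance constraint. It equals the marginal value of an interior trader, so $p^*>0$. The *competitive payoffs* $\pi_k^*=u_k(z_k^*)-p^*z_k^*$ sum to $\mathbb S(\mathbf z^*)$.

Trader $k$ declares a *virtual capacity* $v_k\in\{0,1,\dots,K\}$. A supplier thereby claims capacity $\kappa_0+v_k$. A consumer claims minimum demand $d_0-v_k$, where a negative value is a claim that she can sell. The condition $v_k\ge0$ is a must-offer rule. The game $\mathcal G_K$ runs as follows.

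1. Traders simultaneously make declarations, which are published.
2. Traders simultaneously keep or raise their declarations. The result $\mathbf v$ is published.
3. The state is drawn and revealed to the traders, and each submits a scalar $\theta_k\ge0$.

The market clears at

$$
z_k=\ell_k-v_k+\frac{\theta_k}{p},\qquad p=\frac{\Theta}{\zeta+V}. \tag{1}
$$

For $\mathbf v=0$ this is the mechanism of Ndrio et al. (2020). Trader $k$ receives $\pi_k=u_k(z_k)-pz_k$. Declarations do not change what is physically possible, so her payoff is $-\infty$ if $z_k<\ell_k$. It is also $-\infty$ if $\Theta=0$, when the market cannot clear.

The *depth* facing trader $k$ is the net capacity declared by all other traders:

$$
m_k=\zeta+\ell_k+V_{-k}. \tag{2}
$$

It is always positive for a consumer. A supplier with $m_k\le0$ is *pivotal*: the others demand some of her output at every price. If the declarations leave a supplier pivotal, the manager cancels the auction and imposes $d_i=d_0$ and $s_j=Md_0/N$ at a scarcity price $\bar p$.

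**Assumption 2.** In every state, $\bar p>2p^*$ and each supplier $j$ earns at least $\pi_j^*$ under scarcity pricing.

This holds for all sufficiently large $\bar p$. If no supplier is pivotal at the true limits, scarcity pricing never occurs and the assumption plays no role.

## 3 Bidding with Declared Limits

For $m>\max\{0,\ell_k\}$, define

$$
g_k(z,m)=u_k'(z)\Big(1-\frac zm\Big),\qquad z\in Z_k,\ z<m.
$$

This function is continuous and strictly decreasing in $z$. For $p>0$, the *response* $z_k(p,m)$ is the unique $z$ in its domain such that

$$
g_k(z,m)\ge p\ \text{ unless } z=\ell_k,\qquad g_k(z,m)\le p\ \text{ unless } z=0. \tag{3}
$$

Only a supplier can have $z=0$. The response is continuous and nonincreasing in $p$. The pair $(z_k^*,p^*)$ satisfies (3) with $u_k'$ in place of $g_k$.

**Theorem 1.** *Suppose Assumption 1 holds and no supplier is pivotal at $\mathbf v$. Then the bidding game has a unique pure Nash equilibrium. Its price is the unique zero of the nonincreasing function $X(p)=\sum_kz_k(p,m_k)$. Its allocation is $z_k=z_k(p,m_k)$, which is feasible.*

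This adapts Theorem 2 of Ndrio et al. (2020) to declared limits. Virtual capacity is never called on in this equilibrium, although it could be after a deviation in bids. From now on, payoffs in the last stage are those of this equilibrium, or of scarcity pricing. Thus $\mathcal G_K$ is a finite game, and declarations may be randomized.

**Lemma 1.** *Suppose Assumption 1 holds, and let $z=z_k(p,m)$ and $z'=z_k(p',m')$.*

*(a) If $p'=p$ and $m'\ge m$, then $|z'|\ge|z|$.*

*(b) Let $\sigma\in\{-1,1\}$. If $\sigma(z-z')>0$, or if $z=z'$ is interior, then*

$$
\sigma\,\frac{p'-p}{p}\ \ge\ \frac{m|z-z'|+\sigma z(m'-m)}{m'(m-z)}. \tag{4}
$$

*(c) If $m'=m$, then for some $\lambda\in[1,\,1+p'/p]$,*

$$
\big[u_k(z')-p'z'\big]-\big[u_k(z)-pz\big]\ \ge\ \lambda z\,(p-p').
$$

By (2), a trader's declaration does not affect her own depth. It matters to her only through the price, and part (c) says that consumers favor a lower price and suppliers a higher one. By part (a), raising a declaration expands both the demand and the supply of the others. The price can therefore move in either direction.

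## 4 Strategic Declarations and Efficiency Loss

Define three constants, none of which depends on $K$:

$$
Q=\lceil(N+1)\kappa_0\rceil,\qquad \beta=\frac{N\kappa_0}{Md_0},\qquad r=\frac1\zeta\max\Big\{Q,\ \max\frac{U_i(d_i^*)}{p^*}\Big\}.
$$

The inner maximum runs over consumers and states. Our main result is the following.

**Theorem 2.** *Suppose Assumptions 1–2 hold and $K\ge2Q$. Let*

$$
\varepsilon_K=72\,n\beta Q^2\,\mathbb E[p^*]\ \frac{2r+\log_2(K/Q)}{K}.
$$

*Then $\mathcal G_K$ has a subgame perfect equilibrium, possibly in mixed declarations. In every such equilibrium, every trader $k$ satisfies*

$$
\mathbb E[\pi_k^*]-\varepsilon_K\ \le\ \mathbb E[\pi_k]\ \le\ \mathbb E[\pi_k^*]+(n-1)\varepsilon_K,
$$

*and the expected welfare loss is at most $n\varepsilon_K$.*

The theorem determines both the size of the surplus and its division. A supplier who profits from market power at the true limits cannot keep that profit, even if she is the only supplier. The bound needs neither strict concavity nor any control of second derivatives. We have not tried to optimize its constants.

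The proof bounds the shortfall of a trader who has declared $K$ by the gains that the opposite side would make from raises of sizes $Q,2Q,4Q,\dots$. Each size contributes an error of order $1/K$, which accounts for the logarithm. The bound holds for each state and each profile of the other declarations. It can therefore be averaged, as in the smoothness arguments of Roughgarden (2015).

A sharper bound holds when there is no uncertainty or randomization, and both sides have competition. Call $\mathbf v$ *stable* if no trader gains by raising her declaration alone.

**Theorem 3.** *Suppose Assumptions 1–2 hold, there is a single state, $M\ge2$, $Md_0>\kappa_0$ and $K\ge Q$. At every stable profile, no supplier is pivotal and*

$$
\mathbb S(\mathbf z)\ \ge\ \frac{K}{K+\zeta+d_0}\sum_iU_i(d_i^*)-\frac{K+\zeta}{K+\zeta-\kappa_0}\sum_jC_j(s_j^*).
$$

Every maximal sequence of profitable raises ends at a stable profile, so this guarantee also covers myopic traders. It covers pure subgame perfect equilibria with one or two rounds as well, although we do not claim that these always exist.

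## 5 Illustrative Examples

The three examples satisfy Assumption 1 and have no pivotal supplier. They are verified in Appendix E.

**Example 1 (the rate in Theorem 2 is tight).** Let $M=1$, $N=2$, $d_0=1$, $\kappa_0=2$ and $C_j(s)=s$. For $K\ge2$, set

$$
U'(d)=\Big(1+\frac1{2K+2}\Big)\Big(1+\frac{d}{3+(2K+1)(d-1)}\Big).
$$

Here $1<p^*<2$ and $r=2$ for every $K$. The game $\mathcal G_K$ has a pure subgame perfect equilibrium whose welfare loss is at least

$$
\frac{1}{2K+1}\ln\frac{2K+4}{3}.
$$

**Example 2 (one side is not enough).** Keep the same $M,N,d_0,\kappa_0$. Let $C_1(s)=s$, $C_2(s)=3s/2$ and $U(d)=(d-1)/2$. If only suppliers may overstate, then for every $K$ there is a subgame perfect equilibrium in which neither does. Production costs $1.1$, against an optimum of $1$. By Theorem 2, this loss vanishes as $K$ grows once the consumer may also overstate, even though her true demand is inelastic at all relevant prices.

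**Example 3 (one round is not enough).** Let $M=N=5$, $d_0=1$ and $\kappa_0=3$. There are two equally likely states:

$$
\text{A:}\ \ U_i(d)=66\ln d,\ \ C_j(s)=63s;\qquad\quad \text{B:}\ \ U_i(d)=11(d-1),\ \ C_j(s)=s.
$$

With a single round of declarations, $\mathbf v=0$ is an equilibrium for every $K$, and its expected loss exceeds $0.17$. Suppliers hold the market power in state A and consumers hold it in state B. No trader gains enough from a deeper market in one state to make up for what she loses in the other.

## 6 Conclusion

Keeping offers within physical limits looks like a safeguard, but in a scalar-parameterized two-sided market it also sustains market power. When both sides may overstate their limits and can answer each other once, every equilibrium approaches the competitive payoffs, at the worst-case rate $\log K/K$.

The analysis relies on the must-offer rule and on symmetric information among traders. Withholding and private information remain open. So does the efficiency of mixed equilibria with one round and a single state.

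## A Proof of Theorem 1

**Step 1. Every Trader Faces a Positive Bid.** If all bids are zero, a consumer $k$ can bid a positive amount, receive $m_k>d_0$ and obtain a finite payoff. If only trader $k$ bids a positive amount, she buys $m_k>0$ whatever that amount is, and gains by halving it. Hence $\Theta_{-k}>0$ for all $k$ in any equilibrium.

**Step 2. Best Responses.** Given $\Theta_{-k}>0$, choosing $\theta_k\ge0$ amounts to choosing $z\in[\ell_k-v_k,m_k)$ at the price $p=\Theta_{-k}/(m_k-z)$. A choice $z<\ell_k$ yields $-\infty$. For a supplier, $z>0$ is worse than $z=0$. Trader $k$ therefore maximizes

$$
u_k(z)-\Theta_{-k}\frac{z}{m_k-z}\qquad\text{over } z\in Z_k,\ z<m_k. \tag{5}
$$

This function is strictly concave because $m_k>0$. Its derivative is $u_k'(z)-pm_k/(m_k-z)$, which has the sign of $g_k(z,m_k)-p$. Thus $z$ is optimal exactly when $z=z_k(p,m_k)$. In particular, every equilibrium price is a zero of $X$.

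Conversely, let $X(p)=0$. Put $z_k=z_k(p,m_k)$ and $\theta_k=p(z_k-\ell_k+v_k)\ge0$. These bids produce $(p,\mathbf z)$ and satisfy $\Theta_{-k}=p(m_k-z_k)>0$, so they form an equilibrium. By (1), no other bids produce $(p,\mathbf z)$.

**Step 3. The Zero Is Unique.** As $p\to0$, supply tends to zero while demand is at least $Md_0$. As $p\to\infty$, $X(p)\to-\zeta$. So $X$ has a zero. If it had two, monotonicity would make every response the same at both. Some trader is interior at this allocation, and (3) then forces the two prices to coincide. ∎

## B Proof of Lemma 1

(a) The function $g_k(z,m)$ is nondecreasing in $m$ for $z\ge0$ and nonincreasing in $m$ for $z\le0$. Apply (3).

(b) If $z>z'$, then (3) and concavity give

$$
\frac{p'}{1-z'/m'}\ \ge\ u_k'(z')\ \ge\ u_k'(z)\ \ge\ \frac{p}{1-z/m}.
$$

These inequalities are reversed if $z<z'$, and are equalities if $z=z'$ is interior. In each case,

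$$
\sigma\,\frac{p'}p\ \ge\ \sigma\,\frac{1-z'/m'}{1-z/m}. \tag{6}
$$

Subtracting $\sigma$ from both sides gives (4).

(c) By Step 2 of Appendix A, $z'$ maximizes (5) when $m_k=m$ and $\Theta_{-k}=p'(m-z')$. Comparing it with $z$ gives

$$
u_k(z')-p'z'\ \ge\ u_k(z)-\hat pz,\qquad \hat p=p'\,\frac{m-z'}{m-z}.
$$

By monotonicity of the response and (6), the ratio $(m-z')/(m-z)$ lies between $1$ and $p'/p$. So $\hat p$ lies between $p'$ and $p'^2/p$. This means that $p-\hat p=\lambda(p-p')$ with $\lambda\in[1,1+p'/p]$. ∎

## C Proof of Theorem 2

Existence follows from Nash's theorem and backward induction, since the game is finite. We prove the bounds in five steps. The state is fixed in Steps 1–4.

**Step 1. Depth Confines the Price.** Let $z\in Z_k$ with $z\le\zeta+\ell_k$, so that $|z|\le Q$. If $x\ge Q$ and $m\ge\zeta+\ell_k+x$, then

$$
m-z\ge x,\qquad m>0,\qquad |z|/m\le Q/x. \tag{7}
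$$

For a consumer, use $m\ge x$. For a supplier, use $m\ge x-\kappa_0\ge x/2$ and $|z|\le\kappa_0\le Q/2$.

It follows that, for $x\ge Q$,

$$
V_{-k}\ge x\ \text{for all suppliers}\ \Longrightarrow\ \text{none is pivotal, and } p\le(1+Q/x)p^*; \tag{8}
$$

$$
V_{-k}\ge x\ \text{for all consumers, and no supplier is pivotal}\ \Longrightarrow\ p\ge(1-Q/x)p^*. \tag{9}
$$

To prove (8), choose $k$ with $z_k>z_k^*$, or an interior trader if $\mathbf z=\mathbf z^*$. Then (3) gives

$$
p\le u_k'(z_k)(1-z_k/m_k)\le p^*(1-z_k/m_k).
$$

The last factor is at most $1$ for a consumer, and at most $1+Q/x$ for a supplier by (7). For (9), choose $z_k<z_k^*$ instead and reverse the inequalities.

Suppose next that a supplier is pivotal, and that a consumer raises her declaration to at least $Q$. By (8), the auction then runs at a price $p'\le2p^*$. If she buys more than $d_0$, her marginal utility is at least $p'$ on all the extra units. Her payoff is therefore at least $-p'd_0>-\bar pd_0$. Hence

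$$
\text{under scarcity pricing, a consumer strictly gains from any raise to at least } Q. \tag{10}
$$

**Step 2. The Price Effect of a Reply.** Fix a trader $i$, on either side, and a profile $\mathbf v$ with $v_i=K$. Assume for now that no supplier is pivotal, and let $(p,\mathbf z)$ be the outcome. For an integer $\Delta\in[Q,K/2]$, put $\eta=Q\Delta/K^2\le1/4$ and

$$
\delta(\Delta)=\begin{cases}|z_i(p,m_i+\Delta)|-|z_i| & \text{if } V_{-i}\le K/2,\\ 0&\text{otherwise.}\end{cases}
$$

By Lemma 1(a), $\delta=\delta(\Delta)\ge0$.

Let a trader $j$ on the side opposite to $i$ replace $v_j$ by $\min\{v_j+\Delta,K\}$. Denote the new price, allocation and depths by primes. Then $\tau=\sigma_i(p'-p)$ is the price movement in favor of $j$. We claim that

$$
\frac\tau p\ \ge\ \frac{\delta}{4nK}-\eta. \tag{11}
$$

Every $k\ne i$ has $V_{-k}\ge K$ and $0\le m_k'-m_k\le\Delta$. So (7) gives

$$
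\frac{|z_k|(m_k'-m_k)}{m_k'(m_k-z_k)}\le\eta\qquad(k\ne i). \tag{12}
$$

Suppose first that $\delta=0$. Choose $k$ with $\sigma_i(z_k-z_k')>0$, or an interior trader if $\mathbf z'=\mathbf z$. Apply (4) with $\sigma=\sigma_i$. Its right side is nonnegative if $k=i$, and is at least $-\eta$ otherwise by (12). This gives (11).

Suppose now that $\delta>0$. Then $V_{-i}\le K/2$, so the raise is exactly $\Delta$ and $V'\le2K$. For $k\ne i$ we have $m_k'\le Q+2K\le5K/2$ and $(m_k-z_k)/m_k\le1+Q/K\le3/2$. Therefore

$$
\frac{m_k}{m_k'(m_k-z_k)}\ge\frac1{4K}\qquad(k\ne i). \tag{13}
$$

There are two cases.

- If $|z_i'|-|z_i|\ge(1-1/n)\delta$, market clearing gives some $k\ne i$ with $\sigma_i(z_k-z_k')\ge\delta/n$. Then (4), (12) and (13) give (11).
- Otherwise, $y=z_i(p,m_i')$ satisfies $\sigma_i(y-z_i')>\delta/n$. Apply (4) to $y$ and $z_i'$, which are responses at the same depth $m_i'$. This gives $\tau/p\ge\delta/(n(m_i'-y))$. Since $m_i'-y\le Q+K+\kappa_0\le4K$, (11) follows.

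**Step 3. The Gain from a Reply.** Put $a=p\delta/(4nK)$ and $b=3\eta p^*$. We first check that $\tau\ge a-b$. If $p\le3p^*$, this follows from (11). If $p>3p^*$, then $i$ is a supplier by (8). So $j$ is a consumer whose new declaration is at least $Q$, and (8) gives $p'\le2p^*$. Then $\tau\ge p/3\ge a$, because $\delta\le\kappa_0\le K$.

The depth of $j$ is unchanged. By Lemma 1(c), her gain is at least $\lambda|z_j|\tau$ for some $\lambda\in[1,1+p'/p]$. If $\tau<0$, then $|\tau|\le\eta p$ by (11), so $\lambda\le3$. For either sign of $\tau$, her gain is thus at least $|z_j|(a-3b)$.

Let $\Gamma(\Delta)$ be the sum of these unilateral gains over all traders $j$ opposite to $i$. Their quantities $|z_j|$ sum to the traded volume, which lies in $[Md_0,N\kappa_0]$. Hence $\Gamma(\Delta)\ge Md_0\,a-3N\kappa_0\,b$. Writing $F(\Delta)=p\,\delta(\Delta)$, we obtain

$$
F(\Delta)\ \le\ \frac{4nK}{Md_0}\,\Gamma(\Delta)+36\,n\beta\,\frac{Q\Delta}{K}\,p^*. \tag{14}
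$$

If some supplier is pivotal at $\mathbf v$, it must be $i$, since all other traders have $V_{-k}\ge K$. In that case set $F(\Delta)=0$. Then (14) still holds, by (10).

**Step 4. The Shortfall of Trader $i$.** Let $\Delta_t=2^tQ$, and let $T\ge0$ be the largest integer with $\Delta_T\le K/2$. Thus $\Delta_T>K/4$. We claim that

$$
\pi_i^*-\pi_i\ \le\ \frac{9Q^2}{K}p^*+4r\,F(\Delta_0)+\sum_{t=1}^T2^{1-t}F(\Delta_t). \tag{15}
$$

If $i$ is pivotal, the left side is nonpositive by Assumption 2. Otherwise, put $q_i=|z_i|$, $q_i^*=|z_i^*|$ and $h(q)=\sigma_i\big(u_i'(\sigma_iq)-p\big)$. The function $h$ is nonincreasing, and

$$
\pi_i^*-\pi_i=(p-p^*)z_i^*+R,\qquad R=\int_{q_i}^{q_i^*}h(q)\,dq.
$$

The first term is at most $p^*Q^2/K$. This follows from (8) if $i$ is a consumer and from (9) if $i$ is a supplier. If $q_i>q_i^*$, then $h(q_i)\ge0$ by (3), so $R\le0$. We may therefore assume $q_i<q_i^*$.

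*A bound beyond a response.* Let $x\ge Q$ and $m\ge\zeta+\ell_i+x$. Then

$$
h(q)\le\min\{p,2p^*\}\,\frac Qx\qquad\text{for } |z_i(p,m)|<q\le q_i^*. \tag{16}
$$

For a consumer, $g_i(q,m)\le p$ gives $h(q)\le pq/(m-q)\le pQ/x$, and $p\le2p^*$ by (8). For a supplier, $g_i(-q,m)\ge p$ gives $h(q)\le C_i'(q)\,q/m\le C_i'(q)\,Q/x$. Here $C_i'(q)\le p^*$, and $C_i'(q)\le p$ unless $h(q)<0$. This proves (16).

If $V_{-i}>K/2$, apply (16) with $m=m_i$ and $x=K/2$. This gives $R\le4p^*Q^2/K$, and (15) follows. Assume from now on that $V_{-i}\le K/2$.

*A bound at $q_i$.* We show that either $\pi_i^*\le\pi_i$, in which case (15) holds, or

$$
h(q_i)\le4rp. \tag{17}
$$

For a supplier, $h\le p$ and $r\ge1$, so (17) holds.

For a consumer, (3) gives $h(q_i)\le pq_i/(m_i-q_i)$. Since $q_i^*\le m_i$, we get $R\le pq_i\le pq_i^*$, and hence $\pi_i^*-\pi_i\le(2p-p^*)q_i^*$. So we may assume $p^*\le2p$. If $q_i-d_0\le\zeta/2$, then $m_i-q_i\ge\zeta/2$ and $h(q_i)\le2pQ/\zeta\le2rp$. Otherwise, concavity gives

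$$
h(q_i)\le\frac{U_i(q_i)}{q_i-d_0}\le\frac{2U_i(q_i^*)}{\zeta}\le2rp^*\le4rp.
$$

*Summation.* Cut $[q_i,q_i^*]$ at those of the points $q^t=|z_i(p,m_i+\Delta_t)|$, $0\le t\le T$, that lie in it.

- The part below $q^0$ has length at most $\delta(\Delta_0)$. By (17), it contributes at most $4rF(\Delta_0)$ to $R$.
- The part between $q^{t-1}$ and $q^t$ has length at most $\delta(\Delta_t)$. By (16) with $x=\Delta_{t-1}$, it contributes at most $2^{1-t}F(\Delta_t)$.
- The part above $q^T$ has length at most $Q$. By (16) with $x=\Delta_T$, it contributes at most $8p^*Q^2/K$.

Adding these contributions proves (15).

**Step 5. Equilibrium.** Fix a subgame perfect equilibrium, and consider any second-round subgame in which $i$ has declared $K$. Each trader $j$ could follow her equilibrium strategy and then replace $v_j$ by $\min\{v_j+\Delta_t,K\}$. This is not profitable, so $\mathbb E[\Gamma(\Delta_t)]\le0$, where the expectation is over declarations and the state. By (14),

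$$
\mathbb E[F(\Delta_t)]\le36\,n\beta\,2^t\,\frac{Q^2}{K}\,\mathbb E[p^*].
$$

Substitute this into (15) and use $T+1\le\log_2(K/Q)$. In this subgame,

$$
\mathbb E[\pi_i^*-\pi_i]\ \le\ \big(9+144\,n\beta r+72\,n\beta T\big)\frac{Q^2}{K}\,\mathbb E[p^*]\ \le\ \varepsilon_K.
$$

Trader $i$ can declare $K$ in the first round, so her equilibrium payoff is at least $\mathbb E[\pi_i^*]-\varepsilon_K$. This holds for every trader. Payments cancel, so payoffs always sum to the welfare of a feasible allocation, which is at most $\sum_k\pi_k^*$. The welfare bound and the upper bound on payoffs follow. ∎

## D Proof of Theorem 3

Let $\mathbf v$ be stable. If a supplier were pivotal, every consumer would have a declaration below $\kappa_0$ and would gain by raising it to $K$, by (10). So no supplier is pivotal. Let $(p,\mathbf z)$ be the outcome.

**Step 1. Further Depth Changes No Response.** Let $k_1$ be a trader with the largest declaration. Let $w$ be the largest declaration among the others, and put $\Delta=K-w$. Every trader other than $k_1$ can raise by $\Delta$. Define

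$$
e_k=z_k(p,m_k+\Delta)-z_k,\qquad e=\sum_ke_k.
$$

By Lemma 1(a), $e_k\ge0$ for consumers and $e_k\le0$ for suppliers.

If $k$ raises by $\Delta$, excess demand at the old price becomes $e-e_k$. By Theorem 1, the price falls if this is negative and rises if it is positive. Stability and Lemma 1(c) therefore give

$$
0\le e_i\le e\le e_j\le0
$$

for every consumer $i\ne k_1$ and every producing supplier $j\ne k_1$. Such $i$ and $j$ exist, because $M\ge2$ and $Md_0>\kappa_0$. Hence all these numbers vanish.

An idle supplier also has $e_k=0$, since $g_k(0,m)$ does not depend on $m$. Finally, $e=0$ forces $e_{k_1}=0$. Thus $z_k=z_k(p,m_k+\Delta)$ for all $k$. Moreover, $m_k+\Delta\ge\zeta+\ell_k+K$, since $V_{-k}\ge w$.

**Step 2. Welfare.** Put $\alpha_k=1-z_k/(m_k+\Delta)$. By (3), $\mathbf z$ satisfies the optimality conditions for maximizing $\sum_k\alpha_ku_k$ over feasible allocations. For consumers $i$ and suppliers $j$,

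$$
\frac K{K+\zeta+d_0}\le\alpha_i\le1,\qquad 1\le\alpha_j\le\frac{K+\zeta}{K+\zeta-\kappa_0}.
$$

Since $u_i\ge0\ge u_j$, we have

$$
\mathbb S(\mathbf z)\ge\sum_k\alpha_ku_k(z_k)\ge\sum_k\alpha_ku_k(z_k^*).
$$

Inserting the bounds on $\alpha_k$ completes the proof. ∎

## E Verification of the Examples

**Example 1.** Put $L=2K+2$ and $p_0=1+1/L$. For $K\ge2$, the function $U'$ is decreasing with values in $(1,2)$. Hence $d^*=4$, $p^*=U'(4)\in(1,2)$ and $U(d^*)/p^*\le6=Q$. As $\zeta=3$, we get $r=2$.

Suppose that the consumer declares $K$ and that the suppliers' declarations sum to $w$. The consumer has depth $4+w$, and substitution in (3) shows that her response to $p_0$ is $1+w/L$. Supplier $j$ has depth $m_j=1+K+w-v_j$ and supplies $m_j/L<1$ at $p_0$. Total supply is also $1+w/L$. So the price is $p_0$ whatever the suppliers declare. The profit of supplier $j$ is $m_j/L^2$, which does not depend on $v_j$.

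A raise by the consumer only expands supply, so it weakly lowers the price. By Lemma 1(c), $K$ is always a best declaration for her. It is therefore subgame perfect for her to declare $K$ whenever she moves, and for each supplier to declare $0$ and never raise. The outcome has $d=1$, so the loss is at least

$$
\int_1^2\big(U'(y)-1\big)\,dy\ \ge\ \int_0^1\frac{dx}{3+(2K+1)x}\ =\ \frac1{2K+1}\ln\frac{2K+4}3.
$$

**Example 2.** The price always exceeds $1$, so demand equals $1$. A lower declaration by a supplier only contracts her rival's supply, so it weakly raises the price. By Lemma 1(c), it is subgame perfect for each supplier always to make the smallest permitted declaration.

At $\mathbf v=0$ both suppliers have depth $1$. Hence $p=1+s_1=\tfrac32(1+s_2)$ and $s_1+s_2=1$. This gives $(s_1,s_2)=(0.8,0.2)$, at a cost of $1.1$.

**Example 3.** At $\mathbf v=0$, consumers have depth $11$ and suppliers have depth $7$. In state A, everyone trades $1$ at price $72$, and each supplier earns $9$. In state B, everyone trades $3$ at price $8$, which is efficient. The efficient quantity in state A is $22/21$ per trader, so the expected loss is

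$$
\tfrac52\big(66\ln\tfrac{22}{21}-3\big)>0.17.
$$

After any deviation, the price in state A exceeds $63$, so no consumer buys more than $22/21$. In state B the price is at least $8$, and suppliers remain at capacity.

*A supplier declares $\Delta\ge1$.* In state B the price becomes $11-33/(11+\Delta)$, so she gains $9-99/(11+\Delta)$.

In state A, no capacity binds, since otherwise her four rivals would supply $12$ units. Each supplier $j$ therefore produces $m_j(p/63-1)$, and the supplier depths sum to $35+4\Delta$. With average demand $\bar d\le22/21$, her profit is

$$
\frac{9\,\bar d^{\,2}}{(1+4\Delta/35)^2}\ \le\ \frac9{1+4\Delta/35}\ \le\ \frac{99}{11+\Delta},
$$

where we used $(22/21)^2\le39/35$. Her loss in A is thus at least her gain in B.

*A consumer declares $\Delta\ge1$.* In state A she still buys $1$, because $66(1-1/11)<63$. Each supplier produces at least $1$, so $p\ge63+63/(7+\Delta)$. She gains at most $9-63/(7+\Delta)$.

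In state B, put $x=11-p$. She buys $\max\{1,x\}$, each other consumer buys $(11+\Delta)x/11$, and the total is $15$. Her payoff is $x\max\{1,x\}-11$, compared with $9-11$ before the deviation. If $x\ge1$, then

$$
x^2=\frac9{(1+4\Delta/55)^2}\le\frac9{1+8\Delta/55}\le\frac{63}{7+\Delta}.
$$

If $x<1$, then $x=38.5/(11+\Delta)\le63/(7+\Delta)$. In both cases, her loss in B is at least her gain in A. ∎
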